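\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VM}{V^{\mathrm{MF}}}
\newcommand{\spn}{\operatorname{sp}}

\title{On the Smoothed Approximation of Cooperative Heterogeneous\\ Multi-Agent Reinforcement Learning by Mean Field Control\\ at Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field control (MFC) is a standard surrogate for cooperative multi-agent reinforcement learning (MARL). When transitions depend on the population, the known $N^{-1/2}$ guarantees require a small discount factor $\gamma$ or a weak interaction. In the worst case the surrogate fails once the horizon $1/(1-\gamma)$ reaches $\log N$. We prove that this failure is atypical. Consider any Lipschitz model of $N$ agents in $K$ classes that interact through their aggregate state and action distributions. Suppose that no class is large, or that there are at least eight states and eight actions. After a small random perturbation of the model, the expected gap between the MFC optimum and the optimum over all centralized policies is
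\[
\mathcal{O}\Big(\sqrt{\log\big(N/(1-\gamma)\big)/N}\Big)
\]
for every $\gamma<1$. The constant is independent of $K$ and polynomial in the remaining parameters. MFC is therefore typically accurate for all horizons $e^{o(N)}$, even if the population dynamics are unstable. We prove a matching lower bound. We also show that a near-optimal policy can be learned from a number of samples that depends on neither $N$ nor $\gamma$.
\end{abstract}

\noindent\textbf{Keywords:} mean field control, heterogeneous agents, smoothed analysis, long horizons, lower bounds

\section{Introduction}

A fleet of vehicles, a pool of flexible electrical loads and a population exposed to an epidemic each consist of many agents whose dynamics depend on what the others do. The joint control problem of such a system has size exponential in the number of agents $N$. Mean field control (MFC) replaces it by a deterministic problem on distributions. The basic question is how much is lost in this replacement.

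Mondal, Agarwal, Aggarwal and Ukkusuri \cite{mondal} studied the question for $K$ classes of sizes $N_1,\dots,N_K$. For agents that interact through aggregate distributions, their Theorem 3 gives an error of order $N^{-1}\sum_k\sqrt{N_k}$ over Lipschitz policies, provided that $\gamma S_P<1$. Here $S_P\ge 1+2L_P$, where $L_P$ is the Lipschitz constant of the transition law. For $L_P=1$ the condition already demands $\gamma<1/3$, far below the discount factors used in reinforcement learning.

Some such condition is needed in the worst case. Sampling noise of size $N^{-1/2}$ can be multiplied by a constant at each step, and it then becomes macroscopic within about $\log N$ steps. Accordingly, the general bounds that hold for all $\gamma$ \cite{motte,mekkaoui} have the form $N^{-c(1-\gamma)}$ for $\gamma$ near one. They are informative only when the population is exponentially large in the horizon.

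We ask whether this worst case is representative, in the sense of smoothed analysis \cite{spielman}, and show that it is not. For a slightly perturbed model, a population that is \emph{logarithmic} in the horizon suffices. There are two reasons. First, in a typical model the agents can cancel noise before it grows, using a small part of their control authority. Second, the MFC value is monotone in the control authority, so it can be sensitive to a small loss of authority only at exceptional parameter values.

\subsection{Key Contributions}

Values are normalized to lie in $[0,1]$, and throughout
\[
e_N\triangleq\sqrt{\frac{\log\big(N/(1-\gamma)\big)}{N}} .
\]

Our main result is Theorem \ref{thm:smooth}. It bounds the expected error of MFC in a randomly perturbed model by $\mathcal{O}(e_N)$, for every discount factor. The benchmark is the best centralized, history-dependent policy. The bound does not grow with $K$ and allows $K=N$, a case in which the bound of \cite{mondal} is of order one.

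The theorem rests on a deterministic statement, Theorem \ref{thm:sandwich}. Under a rank condition and positivity of the transition laws, the $N$-agent optimum lies, up to $\mathcal{O}(e_N)$, between the MFC optima of two models whose control authority differs by $\mathcal{O}(e_N)$. The lower estimate is attained by a policy in which each agent sees only its own state and the past aggregate distributions.

Theorem \ref{thm:lower} shows that $e_N$ is the exact order, including the logarithms of both $N$ and $1/(1-\gamma)$. Finally, Theorem \ref{thm:learn} gives a learning guarantee whose sample size is free of the horizon.

\section{Related Work}

{\bf Finite-population bounds for MFC:} The rate $N^{-1/2}$ was obtained under a contraction condition for one class in \cite{gu} and for several classes in \cite{mondal}. Motte and Pham \cite{motte} allow centralized policies and every $\gamma$. Their bound is the empirical-measure rate raised to the power $\min\{1,|\log\gamma|/\log(2K_F)\}$, where $K_F$ is a Lipschitz constant. Mekkaoui and Pham \cite{mekkaoui} extend it to non-exchangeable agents. Bayraktar and Kara \cite{bayraktar} treat average costs under a bound on the Lipschitz constant. For games, Yardim, Goldman and He \cite{yardim} show that Lipschitz continuity alone gives poor approximation at long horizons. Theorem \ref{thm:lower}(b) is a simple example of the same kind.

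{\bf Long horizons:} Zhang, Hong and Wang \cite{zhang} obtain an $\mathcal{O}(N^{-1/2})$ average-reward gap for fully heterogeneous weakly coupled MDPs. Their transition laws do not depend on the population, so the amplification described above is absent. Ying \cite{ying} studies heterogeneous steady states under stability assumptions. The preprint \cite{swarms} studies how a feedback that stabilizes a mean-field equilibrium performs on $N$ agents over long times. Our results concern optimal values and assume nothing about equilibria.

{\bf Generic behavior:} At a fixed horizon, improved rates are known on an open dense set of initial conditions \cite{cjms}. Our genericity concerns the model, and it controls the dependence on the horizon.

{\bf Origins of the techniques:} Stabilizing an unstable orbit by small corrections goes back at least to \cite{ott}. Colonius and Kliemann \cite{colonius} use monotonicity in the control range to identify chain control sets with closures of control sets for all but countably many ranges. Theorem \ref{thm:sandwich} is a quantitative stochastic counterpart of that principle. Lemma \ref{lem:shadow} uses the martingale penalties of information relaxation \cite{brown}. In continuous time and at a fixed horizon, Munoz \cite{munoz} also builds a mean-field flow from each realization of a particle control, by a different construction. Propagated test functions as in Lemma \ref{lem:broadcast} appear in \cite{zhang}. The column-distance argument in Appendix \ref{app:smooth} follows \cite{sankar}.

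\section{Model for Heterogeneous MARL with Aggregate Interaction}

We use the third scenario of \cite{mondal}. There are $N\ge2$ agents in $K$ classes. Class $k$ has $N_k$ members and share $\theta_k=N_k/N$. An agent index $i$ placed on a class-level object refers to the class of agent $i$. The state space $\X$ and the action space $\U$ are finite with at least two elements each, and $d\triangleq|\X|+|\U|$.

At time $t$, agent $i$ has state $x_{i,t}$ and takes action $u_{i,t}$. The initial states are fixed. Writing $\one_x$ for a point mass, the \emph{field} at time $t$ is the pair of empirical distributions
\[
z_t^N\triangleq\frac1N\sum_{i}\big(\one_{x_{i,t}},\one_{u_{i,t}}\big)\in\Z\triangleq\mathcal{P}(\X)\times\mathcal{P}(\U)\subset\mathbb{R}^d .
\]
Agent $i$ receives the reward $r_i(x_{i,t},u_{i,t},z_t^N)$. Let $\F_t$ be generated by all states and actions up to time $t$, with $\F_{-1}$ trivial. Given $\F_t$, the next states are independent, with laws $P_i(x_{i,t},u_{i,t},z_t^N)$. We call $\M=(P_k,r_k)_{k\le K}$ the \emph{model}.

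\begin{assumption}\label{ass:lip}
Rewards lie in $[0,1]$. For some $L\ge1$ and all $k,x,u,z,z'$,
\[
|r_k(x,u,z)-r_k(x,u,z')|\le L|z-z'|_1,\qquad |P_k(x,u,z)-P_k(x,u,z')|_1\le L|z-z'|_1 .
\]
\end{assumption}

The constant $L$ may be arbitrarily large. Two models are \emph{$\zeta$-close} if their rewards, and their transition laws in the norm $|\cdot|_1$, differ by at most $\zeta$ at every argument.

Measures are row vectors and functions are column vectors. Thus $P_k(z)$ is a stochastic matrix from $\X\times\U$ to $\X$, and $r_k(z)$ is a function on $\X\times\U$. For a signed measure $q$ on $\X\times\U$, the pair of its marginals is $\Phi(q)\in\mathbb{R}^d$. The span of a function is $\spn(w)=\max w-\min w$.

\section{Policies, Value Functions and the Mean Field Limit}

\subsection{Policies and Value Functions}

A policy $\pi$ selects the joint action, possibly at random, from the whole history of all agents. Put
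\[
R_t\triangleq\frac1N\sum_i r_i(x_{i,t},u_{i,t},z_t^N),\quad
v^N(\M,\pi)\triangleq(1-\gamma)\,\E\sum_{t\ge0}\gamma^tR_t,\quad
V^N(\M)\triangleq\sup_\pi v^N(\M,\pi).
\]
The policies that we construct are much simpler. In a \emph{broadcast policy}, the rule $\pi_{k,t}:\X\to\mathcal{P}(\U)$ of class $k$ is a deterministic function of the past fields $z_0^N,\dots,z_{t-1}^N$, and the agents draw $u_{i,t}\sim\pi_{i,t}(x_{i,t})$ independently.

\subsection{Mean Field Limit}

Let $m_{k,0}$ be the empirical distribution of the initial states in class $k$. Rules $\pi_{k,t}$ and fields $z_t$ generate the distributions
\begin{equation}\label{eq:flow}
q_{k,t}=m_{k,t}\otimes\pi_{k,t},\qquad m_{k,t+1}=q_{k,t}P_k(z_t),
\end{equation}
where $(m\otimes\pi)(x,u)=m(x)\pi(x)(u)$. In the mean-field system the fields are $z_t=\sum_k\theta_k\Phi(q_{k,t})$, and
\[
\VM(\M)\triangleq\sup_{(\pi_{k,t})}\ (1-\gamma)\sum_{t\ge0}\gamma^t\sum_k\theta_k\,q_{k,t}r_k(z_t).
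\]
The flow is deterministic, so feedback on the distributions would not increase this value.

\subsection{Damping of the Actions}

For $\epsilon\ge0$ and $\nu\in\mathcal{P}(\U)$, let $S_\epsilon\nu=e^{-\epsilon}\nu+(1-e^{-\epsilon})\,\mathrm{Unif}(\U)$. The \emph{damped model} $\M^\epsilon$ is defined by
\[
F_k^\epsilon\big(x,u,(\mu,\nu)\big)\triangleq\sum_{u'}(S_\epsilon\one_u)(u')\,F_k\big(x,u',(\mu,S_\epsilon\nu)\big),\qquad F\in\{P,r\}.
\]
It is an ordinary model on the same state and action spaces, in which actions have a slightly weaker effect. Damping preserves Assumption \ref{ass:lip} and $\zeta$-closeness, and $(\M^\epsilon)^{\epsilon'}=\M^{\epsilon+\epsilon'}$.

By Lemma \ref{lem:damp} below, $\VM(\M^\epsilon)$ is nonincreasing in $\epsilon$. We read it as $1$ when $\epsilon<0$, and define
\[
G_\delta(\epsilon)\triangleq\VM(\M^{\epsilon-\delta})-\VM(\M^{\epsilon+\delta})+2\delta .
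\]
Since values lie in $[0,1]$, a change of variables gives
\begin{equation}\label{eq:int}
\int_0^1G_\delta(\epsilon)\,d\epsilon\le\int_{-\delta}^{\delta}\VM(\M^\epsilon)\,d\epsilon+2\delta\le4\delta .
\end{equation}

\section{MFC as an Approximation of MARL with Responsive Classes}

Suppose that two agents of class $k$, in states $x$ and $x'$, exchange their actions $u'$ and $u$. The current field does not change. The sum of their next-state laws changes by the \emph{double difference}
\[
c=P_k(x,u,z)-P_k(x,u',z)-P_k(x',u,z)+P_k(x',u',z).
\]
We define the \emph{responsiveness} of class $k$ at $z$ as
\[
\kappa_k(z)\triangleq\min_{w:\ \spn(w)=1}\ \max_{x,x',u,u'}\ c\,w .
\]
It is positive exactly when the double differences span the zero-sum vectors in $\mathbb{R}^{\X}$.

\begin{assumption}\label{ass:resp}
There are $\sigma,\kappa\in(0,1]$ such that, for every $z\in\Z$,

(a) all entries of all $P_k(z)$ are at least $\sigma/|\X|$;

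(b) the classes with $\kappa_k(z)<\kappa$ have total share at most $\sigma/(4L)$.
\end{assumption}

Part (a) makes a single agent forget its initial state when the fields are frozen. It does not make the population stable, as the examples in Appendix \ref{app:lower} show. Part (b) is a rank condition, and the exceptional classes may vary with $z$. Section \ref{sec:smooth} shows that random perturbation supplies both parts.

\begin{theorem}\label{thm:sandwich}
Let $\M$ satisfy Assumptions \ref{ass:lip} and \ref{ass:resp}, let $\gamma\in[0,1)$, and suppose that
\[
\delta_N\triangleq\frac{8000\,|\X||\U|\sqrt d\,L^2}{\sigma^{7/2}\kappa}\;e_N\le1 .
\]
For every $\epsilon\in[0,1]$ there is a broadcast policy $\pi$, computed from the MFC problem of $\M^{\epsilon+\delta_N}$, such that
\begin{equation}\label{eq:sandwich}
\VM(\M^{\epsilon+\delta_N})-\delta_N\le v^N(\M^\epsilon,\pi)\le V^N(\M^\epsilon)\le\VM(\M^{\epsilon-\delta_N})+\delta_N .
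\end{equation}
Consequently, $|V^N(\M^\epsilon)-\VM(\M^\epsilon)|$ and the suboptimality of $\pi$ are both at most $G_{\delta_N}(\epsilon)$, and
\[
\int_0^1\big|V^N(\M^\epsilon)-\VM(\M^\epsilon)\big|\,d\epsilon\le4\delta_N .
\]
\end{theorem}

Thus the effect of a finite population is no larger than the effect of changing the strength of the actions by $\mathcal{O}(e_N)$. For $\epsilon\ge\delta_N$, the bound $G_{\delta_N}(\epsilon)$ can be evaluated by solving two MFC problems, so it also certifies the accuracy of MFC on a given instance.

\subsection{Proof Outline}

The full proof is in Appendix \ref{app:sandwich}.

\textit{Step 1:} We relax the mean-field system by allowing $z_t$ to differ slightly from $\sum_k\theta_k\Phi(q_{k,t})$. Such a relaxed trajectory is called a plan.

\textit{Step 2:} With high probability, the fields and rewards realized by any centralized policy are reproduced by some plan, uniformly in time (Lemma \ref{lem:shadow}). There is no law of large numbers within a class, which may have one member. We use convex duality and a union bound over the possible future fields instead.

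\textit{Step 3:} A plan for a slightly damped model gives every action some probability. This slack allows exchanges of actions that steer most classes back to the plan in one step. Exchanges leave the current field unchanged, so their effect is linear and can be computed exactly. Errors then stay bounded (Lemma \ref{lem:track}).

\textit{Step 4:} Tracking an optimal MFC plan with $N$ agents gives the lower estimate in \eqref{eq:sandwich}. Tracking the plan of Step 2 in the mean-field system gives the upper estimate.

\section{MFC as an Approximation of MARL under Random Perturbation}\label{sec:smooth}

Let $\M$ satisfy only Assumption \ref{ass:lip}, and fix $\sigma\in(0,1/2]$. Draw distributions $Q_k(x,u)$ independently and uniformly from the simplex $\mathcal{P}(\X)$. Let $\bar\M$ have the rewards of $\M$ and the transition laws
\[
\bar P_k(x,u,z)=(1-2\sigma)P_k(x,u,z)+\sigma\,\mathrm{Unif}(\X)+\sigma Q_k(x,u).
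\]
Draw $\epsilon$ independently and uniformly from $[0,\sigma]$. The \emph{$\sigma$-perturbation} of $\M$ is $\bar\M^\epsilon$. It is $8L\sigma$-close to $\M$. It is drawn once and then fixed, so its mean-field dynamics are still deterministic.

\begin{theorem}\label{thm:smooth}
Let $\M$ satisfy Assumption \ref{ass:lip}. Suppose that
\[
\text{(i)}\quad\max_k\theta_k\le\frac{\sigma}{8Ld}\qquad\text{or}\qquad\text{(ii)}\quad|\X|\ge8\ \text{ and }\ |\U|\ge8 .
\]
Then, for all initial states and every $\gamma\in[0,1)$,
\[
\E\big|V^N(\bar\M^\epsilon)-\VM(\bar\M^\epsilon)\big|\le C\,\frac{|\X|^7|\U|\sqrt d\,L^5}{\sigma^{17/2}}\,\sqrt{\frac{\log\big(N/(1-\gamma)\big)}{N}},
\]
where $C$ is an absolute constant. Moreover, if $N\to\infty$ with $\gamma$, $(\theta_k)$ and $(m_{k,0})$ fixed, then the gap is almost surely $\mathcal{O}(\sqrt{\log N/N})$.
\end{theorem}

The proof bounds the expectation of $G_{\delta_N}(\epsilon)$, so it also covers the suboptimality of the broadcast policy. We have not optimized the polynomial factor.

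Case (ii) includes homogeneous populations. Case (i) shows that heterogeneity can help: each class may be unresponsive at some fields, but many distinct classes are unlikely to be unresponsive at the same field. Any population with $N\ge8Ld/\sigma$ falls under case (i) once its classes are cut into at most $K+16Ld/\sigma$ groups that are perturbed independently.

As usual in smoothed analysis, both values refer to the perturbed model. We do not claim that they are close to the values of $\M$.

\section{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $N_0$ such that the following holds for every even $N\ge N_0$ and every division into classes. All models below have $\X=\U=\{0,1\}$, satisfy Assumption \ref{ass:lip} with $L=103$, and start with half of the agents in each state.

(a) There is a model $\M$, with the same fixed $P_k,r_k$ for all classes, such that for $\sigma=0.01$, every outcome of the $Q_k(x,u)$, every $\epsilon\in[0,1/2]$ and every $\gamma\in[0.99,1)$,
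\[
\VM(\bar\M^\epsilon)-V^N(\bar\M^\epsilon)\ge c\min\{1,e_N\}.
\]
Every outcome $\bar\M$ satisfies Assumption \ref{ass:resp} with $\kappa=0.14$.

(b) Let $\gamma=1-1/\lceil\log N\rceil$. There is a fixed model satisfying Assumption \ref{ass:resp} with $\VM(\M)-V^N(\M)\ge1/40$. There is also a fixed model satisfying Assumption \ref{ass:resp}(a) with $\VM(\M^\epsilon)-V^N(\M^\epsilon)\ge1/40$ for all $\epsilon$.
\end{theorem}

By part (a), Theorems \ref{thm:sandwich} and \ref{thm:smooth} have the optimal dependence on $N$ and $\gamma$. In that example the error vanishes if and only if $\log(1/(1-\gamma))=o(N)$. The mean-field system can sit exactly at a tipping point, whereas a finite population must keep a safety margin of order $e_N$.

Part (b) shows that neither the average over $\epsilon$ nor Assumption \ref{ass:resp}(b) can be dropped from Theorem \ref{thm:sandwich}.

\section{Learning with a Horizon-Free Sample Size}

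Model errors are amplified in the same way as sampling noise. General sample bounds for MFC therefore contain factors such as $(1+L)^H$ at horizon $H$ \cite{huang}. Tracking removes these factors too.

Let $\M$ satisfy Assumptions \ref{ass:lip} and \ref{ass:resp} with known constants. Call a model \emph{regular} if it satisfies them with the constants $L$, $\sigma$ and $\kappa'\triangleq\kappa/3$, and put
\[
\Gamma\triangleq\frac{128\,|\X||\U|L^2}{\sigma^2\kappa'} .
\]
Damping preserves Assumption \ref{ass:resp}(a), and the responsiveness of $\M^\epsilon$ at $(\mu,\nu)$ is $e^{-\epsilon}\kappa_k(\mu,S_\epsilon\nu)$. Hence $\M^\epsilon$ is regular for all $\epsilon\le1$.

The environment is $\M^\epsilon$, where $\M$ and $\epsilon\in[0,1/2]$ are unknown. A simulator, given $(k,x,u,z)$, returns the reward and a draw of the next state. For a target accuracy $\delta$ and a failure probability $p$, set $\zeta=\sigma\delta/(4\Gamma)$ and proceed as follows.

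\begin{enumerate}
\item Query every $(k,x,u,z)$ with $z$ in a $\zeta/(4L)$-net of $\Z$. Use enough queries that all empirical next-state laws are $\zeta/4$-accurate in $|\cdot|_1$ with probability $1-p$.
\item Choose a regular model $\hat\M$ that, on the net, matches the observed rewards and is within $\zeta/4$ of the empirical laws.
\item Solve the MFC problem of $\hat\M^\delta$, and output the broadcast policy that tracks the solution (Lemma \ref{lem:transfer}).
\end{enumerate}

\begin{theorem}\label{thm:learn}
Let $2\delta_N\le\delta\le1/2$. The procedure uses $\mathcal{O}\big(K\delta^{-d}\log(K/(\delta p))\big)$ queries, with a constant that depends only on $|\X|,|\U|,L,\sigma,\kappa$. With probability at least $1-p$, its output $\hat\pi$ satisfies
\[
V^N(\M^\epsilon)-v^N(\M^\epsilon,\hat\pi)\le G_{2\delta}(\epsilon).
\]
The right-hand side has integral at most $8\delta$ over $\epsilon$.
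\end{theorem}

This guarantee is statistical. We make no claim about the running time of the last two steps.

\section{Conclusions}

For typical heterogeneous systems with aggregate interaction, MFC approximates the centralized optimum with error of order $\sqrt{\log(N/(1-\gamma))/N}$, and this order cannot be improved. No contraction condition is needed, and the bound does not depend on the number of classes.

Two cases remain open. Theorem \ref{thm:smooth} does not cover large classes on small state or action spaces unless the classes are subdivided. It also does not cover interaction through the class-wise distributions, where the dimension of the field grows with $K$.

\appendix

\section{Proof of Theorem \ref{thm:sandwich}}\label{app:sandwich}

Set
\[
T=\Big\lceil\frac{\log N}{1-\gamma}\Big\rceil,\qquad B=(3NT)^{3d},\qquad\omega=\sqrt{\frac{\log B}{N}},\qquad\Delta_0=6\,\omega\,\sigma^{-3/2}.
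\]
Then $\gamma^T\le1/N$ and $5/N\le\omega$. Since $3NT\le(N/(1-\gamma))^4$, we have $\omega\le\sqrt{12d}\,e_N$, and hence $\Gamma\Delta_0\le\delta_N$. Assumption \ref{ass:resp}(a) gives, for every function $w$ and every signed measure $h$ of total mass zero,
\begin{equation}\label{eq:doeblin}
\spn(P_k(z)w)\le(1-\sigma)\spn(w),\qquad|hP_k(z)|_1\le(1-\sigma)|h|_1 .
\end{equation}

A \emph{plan} for a model consists of arbitrary fields $z_t\in\Z$ and rules $\pi_{k,t}$ for $t<T$, together with the distributions given by \eqref{eq:flow}. Its \emph{defect} and its \emph{value} are
\[
\max_{t<T}\Big|z_t-\sum_k\theta_k\Phi(q_{k,t})\Big|_1
\qquad\text{and}\qquad
(1-\gamma)\sum_{t<T}\gamma^t\sum_k\theta_kq_{k,t}r_k(z_t).
\]
Plans of defect zero are truncated mean-field trajectories. By compactness there is a best one, and its value lies in $[\VM-1/N,\VM]$.

The following lemmas are proved in Appendices \ref{app:control} and \ref{app:approx}.

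\subsection{Control Lemmas}

\begin{lemma}\label{lem:damp}
Every plan for $\M^\epsilon$ yields a plan for $\M$ with the same value, no larger defect, and all action probabilities at least $(1-e^{-\epsilon})/|\U|$. Moreover, $\VM(\M^\epsilon)$ is nonincreasing in $\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:exchange}
The function $\kappa_k$ is $2L$-Lipschitz. If $\kappa_k(z)>0$ and $v\in\mathbb{R}^\X$ sums to zero, then there is $h$ with $\Phi(h)=0$, $hP_k(z)=v$ and $|h|_1\le2|v|_1/\kappa_k(z)$.
\end{lemma}

\begin{lemma}\label{lem:track}
Fix a regular model and $0<\Delta\le1/\Gamma$. Take a plan of value $v$ and defect at most $\Delta$ whose action probabilities are at least $\Gamma\Delta/(2|\U|)$. There is a broadcast policy with the following property. Feed it any fields $\tilde z_0,\dots,\tilde z_{T-1}$, and form the plan consisting of these fields and the resulting rules. If that plan has defect at most $\Delta$, then its value is at least $v-\Gamma\Delta/6$.
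\end{lemma}

\subsection{Approximation Lemmas}

Let $\phi_k(z)(x,u)=(\one_x,\one_u,r_k(x,u,z))\in\mathbb{R}^{d+1}$. Any two such vectors are at $\ell_1$-distance at most $5$. A plan \emph{shadows} a run of the $N$-agent system if its fields are the realized fields $z_t^N$ and
\[
\Big|(z_t^N,R_t)-\sum_k\theta_kq_{k,t}\phi_k(z_t^N)\Big|_1\le\Delta_0\qquad\text{for all }t<T .
\]
Such a plan has defect at most $\Delta_0$. Its value is within $\Delta_0$ of the truncated return $(1-\gamma)\sum_{t<T}\gamma^tR_t$.

\begin{lemma}\label{lem:shadow}
Under Assumptions \ref{ass:lip} and \ref{ass:resp}(a), the run of any policy is shadowed by some plan with probability at least $1-1/N$.
\end{lemma}

\begin{lemma}\label{lem:broadcast}
Under Assumptions \ref{ass:lip} and \ref{ass:resp}(a), with probability at least $1-1/N$, the run of a broadcast policy is shadowed by the plan made of its own realized fields and rules.
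\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $\M_1$ be regular. Let $\M_2$ be $\zeta$-close to $\M_1$ and satisfy Assumptions \ref{ass:lip} and \ref{ass:resp}(a). Suppose that $\Gamma(\Delta_0+2\zeta/\sigma)\le\delta\le1$, and that $\M_1^\delta$ has a plan of value $v$ and defect at most $\delta/\Gamma$. Then $\VM(\M_2)\ge v-\delta/2$. Moreover, $v^N(\M_2,\pi)\ge v-\delta/2$ for a broadcast policy $\pi$ computed from $\M_1$, $\delta$ and the plan.
\end{lemma}

\subsection{Proof of the Theorem}

Write $\delta=\delta_N$. For the first inequality in \eqref{eq:sandwich}, apply Lemma \ref{lem:transfer} with $\M_1=\M_2=\M^\epsilon$ and $\zeta=0$ to the best zero-defect plan for $\M^{\epsilon+\delta}$. This gives
\[
v^N(\M^\epsilon,\pi)\ge\VM(\M^{\epsilon+\delta})-1/N-\delta/2\ge\VM(\M^{\epsilon+\delta})-\delta .
\]

The last inequality in \eqref{eq:sandwich} is trivial if $\epsilon<\delta$. Otherwise, run any policy in $\M^\epsilon$. By Lemma \ref{lem:shadow}, with probability at least $1-1/N$ the run is shadowed by a plan for $\M^\epsilon=(\M^{\epsilon-\delta})^\delta$. For each such run, apply Lemma \ref{lem:transfer} to its plan with $\M_1=\M_2=\M^{\epsilon-\delta}$. It shows that the truncated return is at most $\VM(\M^{\epsilon-\delta})+\delta/2+\Delta_0$. The remaining runs and the times $t\ge T$ add at most $2/N$ to the expectation, and $\Delta_0+2/N\le\delta/2$.

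This proves \eqref{eq:sandwich}. The other claims follow from monotonicity and \eqref{eq:int}. \qed

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

The model $\bar\M$ always satisfies Assumptions \ref{ass:lip} and \ref{ass:resp}(a). Put $n=|\X|$, $m=|\U|$, $\eta=\sigma/(4L)$ and $A=2\cdot10^4\,n^6L^3/\sigma^4$.

\subsection{Helper Lemma}

\begin{lemma}\label{lem:generic}
Under (i) or (ii), and for $0<s\le1/A$, the probability that $\bar\M$ violates Assumption \ref{ass:resp}(b) with $\kappa=s$ is at most $(As)^4$.
\end{lemma}

\begin{proof}
Let $Q$ be uniform on the simplex and let $\spn(w)=1$. The density of $Qw$ is at most $n-1$. To see this, take the section $\{Qw=t\}$ and the two cones over it whose apexes are vertices at which $w$ is largest and smallest. These cones lie in the simplex, and their total probability is the density at $t$ divided by $n-1$. Hence
\begin{equation}\label{eq:ball}
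\PP\big(|a+\sigma Qw|\le s'\big)\le2ns'/\sigma\qquad\text{for all }a\in\mathbb{R},\ s'>0 .
\end{equation}

Fix $x_0,u_0$. For $x\ne x_0$ and $u\ne u_0$, let $c_{x,u}$ be the double difference of $\bar P_k(z)$ at $(x,x_0,u,u_0)$. Given $Q_k(x_0,\cdot)$ and $Q_k(\cdot,u_0)$, these vectors are independent translates of $\sigma Q_k(x,u)$.

By the volume bound, $\Z$ has an $s/(2L)$-net with at most $(10L/s)^d$ points. By Lemma \ref{lem:exchange}, if $\kappa_k(z)<s$, then $\kappa_k<2s$ at the net point nearest to $z$.

\emph{Case (i).} Fix $k$, $z$ and one action $u\ne u_0$, and write $c_x=c_{x,u}$. For each $x\ne x_0$, choose $w_x$ of span one, depending only on the other vectors $c_{x'}$, such that $c_{x'}w_x=0$ for all $x'\ne x$. By \eqref{eq:ball}, with probability at least $1-4n^3s/\sigma$ we have $|c_xw_x|\ge2ns$ for all $x$.

On this event the $c_x$ form a basis of the zero-sum vectors. Every $w$ therefore differs from $\sum_x(c_xw/c_xw_x)\,w_x$ by a constant. It follows that $\spn(w)\le\max_x|c_xw|/(2s)$, so $\kappa_k(z)\ge2s$.

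The events $\{\kappa_k(z)<2s\}$ are independent over $k$, and each has probability at most $p=4n^3s/\sigma\le\eta$. Since $\theta_k\le\eta/(2d)$, the Chernoff bound shows that their total share exceeds $\eta$ with probability at most $(ep/\eta)^{2d}$. A union bound over the net gives
\[
(10L/s)^d\,(16e\,n^3Ls/\sigma^2)^{2d}\le(As)^d\le(As)^4 .
\]

\emph{Case (ii).} Suppose that $\kappa_k(z)<s$ for some $z$. Then at some net point there is $w\in[0,1]^\X$ of span one with $|c_{x,u}w|<2s$ for all $x,u$. Round the entries of $w$ to the nearest multiples of $1/\lceil1/s\rceil$. The span remains one, there are at most $(3/s)^n$ possible results, and now $|c_{x,u}w|<4s$.

Put $D=d+n$. For $n,m\ge8$ we have $(n-1)(m-1)\ge2D$, because this is equivalent to $(n-3)(m-5)\ge14$. By \eqref{eq:ball} and conditional independence,
\[
\PP\Big(\min_z\kappa_k(z)<s\Big)\le(10L/s)^D(8ns/\sigma)^{2D}=(640\,n^2Ls/\sigma^2)^D\le\eta\,(As)^D .
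\]
Markov's inequality for the total share of such classes completes the proof.
\end{proof}

\subsection{Proof of the Theorem}

Let $\kappa$ be the largest of the numbers $2^{-j}/A$, $j\ge0$, for which $\bar\M$ satisfies Assumption \ref{ass:resp}(b). By Lemma \ref{lem:generic} it exists almost surely, and
\[
\E[1/\kappa]\le A\Big(1+\sum_{j\ge0}2^{j+1}2^{-4j}\Big)\le4A .
\]
Condition on $\bar\M$. By Theorem \ref{thm:sandwich}, the mean gap over $\epsilon\in[0,\sigma]$ is at most $4\delta_N/\sigma$. This also holds trivially when $\delta_N>1$. Taking expectations gives the first claim.

If $\gamma$, $(\theta_k)$ and $(m_{k,0})$ are fixed, then neither $\kappa$ nor the function $\epsilon\mapsto\VM(\bar\M^\epsilon)$ depends on $N$. This function is monotone, hence differentiable almost everywhere. At each point of differentiability, $G_{\delta_N}(\epsilon)=\mathcal{O}(\delta_N)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

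Let $y$ denote the share of agents in state $1$, and let $\langle\cdot\rangle$ denote the average over agents. Define
\[
f(y)=\min\big\{0.9,\ \max\{0.1,\ \tfrac12+100(y-\tfrac12)\}\big\}.
\]
Let $R(y)=y$ for $y\le0.55$ and $R(y)=0$ for $y\ge0.59$, with linear interpolation in between.

We need one anti-concentration bound. Let $\xi_1,\dots,\xi_N$ be independent and centered, with $|\xi_i|\le2$ and variances at least $0.05$. By the Berry--Esseen theorem there is an absolute integer $n_0\ge10$ such that any $n\ge n_0$ of them sum to at least $0.05\sqrt n$ with probability at least $1/3$. Splitting them into $J\le N/n_0$ blocks of size at least $\lfloor N/J\rfloor$ gives
\begin{equation}\label{eq:anti}
\PP\big(\langle\xi\rangle\ge0.03\sqrt{J/N}\big)\ge3^{-J}.
\end{equation}

\subsection{Proof of Part (a)}

Take $r_k=R(y)$ and $P_k(x,u,z)(1)=\big(f(y)+0.04(-1)^{x+u}-0.01\big)/0.98$. In $\bar\M^\epsilon$, an agent moves to state $1$ with probability $f(y)+b_k(x,u)$, where
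\[
\big|b_k(x,u)-0.04\,e^{-\epsilon}(-1)^{x+u}\big|\le0.005 .
\]
At $\epsilon=0$ this gives responsiveness at least $0.14$.

Call $u\ne x$ the \emph{low} action and $u=x$ the \emph{high} action. Let $\beta_i$ be the affine function on $[0,1]$ with $\beta_i(x)=b_i(x,1-x)$ for $x\in\{0,1\}$. Its values lie in $[-0.045,-0.019]$, and its slope $\rho_i$ satisfies $|\rho_i|\le0.01$. Fix any policy and write $\E_t=\E[\,\cdot\mid\F_t]$. Then
\begin{equation}\label{eq:push}
\E_t x_{i,t+1}=f(y_t)+\beta_i(x_{i,t})+p_{i,t},\qquad0\le p_{i,t}\le0.09,
\end{equation}
where $p_{i,t}=0$ for the low action. The mean-field system obeys the same recursion, with $x_{i,t}$ read as the probability of state $1$ in the class of $i$.

\emph{The unstable coordinate.} For $y\in[0.5,0.5005]$, solve $x_i=f(y)+\beta_i(x_i)$ in $[0,1]$. The average $\langle x\rangle$ is below $y$ at the left endpoint and above $y$ at the right endpoint. So there is a solution $x^*$ with $\langle x^*\rangle=y^*\in(0.5,0.5005)$.

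Similarly, choose $\lambda\in[99.99,100.01]$ so that the numbers $a_i=100/(\lambda-\rho_i)$ have average one. Then $|a_i-1|\le3\cdot10^{-4}$. Put
\[
W_t=\langle a(x_t-x^*)\rangle,\qquad\text{so that}\qquad|W_t-(y_t-\tfrac12)|\le0.001 .
\]
Using $a_i\rho_i=\lambda a_i-100$ and \eqref{eq:push}, we obtain
\begin{equation}\label{eq:W}
\begin{aligned}
\E_tW_{t+1}&=\lambda W_t+\langle ap_t\rangle&&\text{if }|W_t|\le0.003,\\
\E_tW_{t+1}&\ge0.15&&\text{if }W_t\ge0.003,\\
\E_tW_{t+1}&\ge0.35&&\text{if }W_t\ge0.1 .
\end{aligned}
\end{equation}
The first line, together with $p_{i,t}\le0.09$ when $|W_t|>0.003$, shows that in all cases
\begin{equation}\label{eq:p}
\langle p_t\rangle\le2\,\E_t|W_{t+1}|+101\,|W_t| .
\end{equation}

\emph{Comparison with a mean-field trajectory.} Let $g_i=(1-\alpha a_i)/(1-\gamma\rho_i)$, with $\alpha$ chosen so that $\langle g\rangle=0$. Then $1/\alpha$ is a weighted average of the $a_i$, so $|\alpha-1|\le10^{-3}$ and $|g_i|\le10^{-3}$. For $D_t=\langle g(x_t-x^*)\rangle$, equation \eqref{eq:push} gives
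\[
y_t-y^*=D_t-\gamma\,\E_tD_{t+1}+\alpha W_t+\gamma\langle gp_t\rangle .
\]
Therefore, in both systems,
\begin{equation}\label{eq:tele}
\sum_{t\ge0}\gamma^t\,\E[y_t-y^*]=D_0+\sum_{t\ge0}\gamma^t\,\E\big[\alpha W_t+\gamma\langle gp_t\rangle\big].
\end{equation}
The two systems have the same $D_0$ and $W_0$, since $a$, $g$ and $x^*$ are constant on classes.

At time $0$, let the mean-field system use the expected action frequencies of the given policy within each class and state. Its $W_1$ then equals the $N$-agent quantity $\E W_1$. Using only low actions would give $W_1<0$, and using only high actions would give $W_1>0$. Mixing with one of these two rules therefore achieves $W_1=0$. The mixing moves all $p_{i,0}$ in the same direction, so it changes $\langle gp_0\rangle$ by at most $2\cdot10^{-3}\,\E|W_1|$.

From time $1$ on, let the mean-field system use low actions. By \eqref{eq:W} it has $W_t=0$, and hence reward $y_t$, at all times $t\ge1$. Subtracting the two versions of \eqref{eq:tele} and using \eqref{eq:p}, we get
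\begin{equation}\label{eq:loss}
\VM-v^N\ge(1-\gamma)\sum_{t\ge1}\gamma^t\,\E\ell_t,\qquad\ell_t\triangleq y_t-R(y_t)-W_t-0.11|W_t| ,
\end{equation}
where $\ell_t$ refers to the $N$-agent system.

\emph{A drift inequality.} Define
\[
\Lambda=\frac1{30}\min\Big\{\frac1{1-\gamma},\,e^{N/10}\Big\},\qquad J=\Big\lceil\frac{\log(N\Lambda)}{n_0}\Big\rceil,\qquad s=\frac{0.03}{102}\sqrt{\frac JN}.
\]
For large $N$ we have $\Lambda\ge3$, $J\le N/n_0$ and $s\le0.003$. Let $\psi(W)=\sqrt{\max\{W,0\}}$ for $W<0.1$, and $\psi(W)=3$ for $W\ge0.1$. We claim that
\begin{equation}\label{eq:drift}
\ell_t+\gamma\Lambda\,\E_t\psi(W_{t+1})-\Lambda\psi(W_t)\ge s/6 .
\end{equation}

If $W_t<-s$, then $\psi(W_t)=0$ and $\ell_t\ge s/2$.

If $W_t\ge0.1$, then $R(y_t)=0$ and $\ell_t\ge0.4$. By \eqref{eq:W} and Hoeffding's inequality, the event $W_{t+1}<0.1$ has conditional probability at most $e^{-N/10}$. The left side of \eqref{eq:drift} is thus at least $0.4-3\Lambda(1-\gamma+e^{-N/10})\ge0.2$.

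Finally, let $-s\le W_t<0.1$. Then $\ell_t\ge-\psi(W_t)$, and \eqref{eq:W} gives $\psi(\E_tW_{t+1})\ge9\psi(W_t)$. We may apply \eqref{eq:anti} to $W_{t+1}-\E_tW_{t+1}$, because all transition probabilities lie in $[0.055,0.945]$. With one block it gives $\E_t\psi(W_{t+1})\ge3\psi(W_t)$. So the left side of \eqref{eq:drift} is at least
\[
\Big(\gamma\Lambda-\frac{\Lambda+1}3\Big)\E_t\psi(W_{t+1})\ge\frac\Lambda2\,\E_t\psi(W_{t+1}).
\]
Also $\E_tW_{t+1}\ge-101s$, so \eqref{eq:anti} with $J$ blocks gives
\[
\E_t\psi(W_{t+1})\ge3^{-J}\sqrt s\ge\tfrac13(N\Lambda)^{-1/8}\sqrt s .
\]
Since $J\le\sqrt{N\Lambda}$, we have $\sqrt s\le(\Lambda/N)^{1/8}\le\Lambda(N\Lambda)^{-1/8}$. This proves \eqref{eq:drift}.

Multiply \eqref{eq:drift} by $\gamma^t$, take expectations and sum over $t\ge1$. The terms in $\psi$ telescope to a nonpositive number. By \eqref{eq:loss}, $\VM-v^N\ge\gamma s/6\ge c\min\{1,e_N\}$ for every policy. \qed

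\subsection{Proof of Part (b)}

Use the reward $\min\{R(y),1/2\}$, and let the probability of moving to state $1$ be $f(y)+b(x,u)$. In the first model, $b=0.04$ if $u=x$ and $b=0$ otherwise. Its responsiveness is $0.08$. In the second model $b\equiv0$, so damping has no effect. In both, the mean-field system can stay at $y=1/2$, and $\VM=1/2$.

Let $t_0=\lceil\log N\rceil$ and $s_t=\min\{0.1,\ 0.03\cdot30^{t-1}/\sqrt N\}$. Under any policy, \eqref{eq:anti} gives $\PP(y_1\ge\frac12+s_1)\ge1/3$. If $y_t\ge\frac12+s_t$, then $\E_ty_{t+1}\ge\frac12+3s_{t+1}$. By Chebyshev's inequality, the event $y_{t+1}<\frac12+s_{t+1}$ then has conditional probability at most $1/(16Ns_{t+1}^2)$. These bounds sum over $1\le t<2t_0$ to at most $0.08+13t_0/N$.

For large $N$ we have $s_{t_0}=0.1$. So with probability at least $1/4$ the reward is zero for $t_0\le t<2t_0$. These times have total weight $\gamma^{t_0}-\gamma^{2t_0}\ge1/5$. The loss is therefore at least $\frac12\cdot\frac14\cdot\frac15$. \qed

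\section{Proof of Theorem \ref{thm:learn}}

The set $\Z$ has dimension $d-2$, so the net has $\mathcal{O}(\delta^{2-d})$ points. By Hoeffding's inequality and a union bound over sign vectors, $n$ draws give an $\ell_1$-error above $\zeta/4$ with probability at most $2^{|\X|}e^{-n\zeta^2/32}$. This yields the stated number of queries.

Suppose that all estimates are accurate. Then $\M^\epsilon$ is a valid choice in the second step, so $\hat\M$ exists. By Assumption \ref{ass:lip}, $\hat\M$ is $\zeta$-close to $\M^\epsilon$. Also $\Gamma(\Delta_0+2\zeta/\sigma)\le\delta_N+\delta/2\le\delta$.

Apply Lemma \ref{lem:transfer} to best zero-defect plans, first with $(\M_1,\M_2)=(\hat\M,\M^\epsilon)$ and then with $(\M_1,\M_2)=(\M^{\epsilon+\delta},\hat\M^\delta)$. This gives
\[
v^N(\M^\epsilon,\hat\pi)\ge\VM(\hat\M^\delta)-\delta\ge\VM(\M^{\epsilon+2\delta})-2\delta .
\]
The last inequality in \eqref{eq:sandwich} and monotonicity give $V^N(\M^\epsilon)\le\VM(\M^{\epsilon-2\delta})+2\delta$. Subtract, and use \eqref{eq:int}. \qed

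\section{Proofs of the Control Lemmas}\label{app:control}

\subsection{Proof of Lemma \ref{lem:damp}}

Replace each $\pi_{k,t}(x)$ by $S_\epsilon\pi_{k,t}(x)$ and each field $(\mu_t,\nu_t)$ by $(\mu_t,S_\epsilon\nu_t)$. By the definition of $\M^\epsilon$, the state distributions and the rewards are unchanged. The action part of the defect is multiplied by $e^{-\epsilon}$. The same substitution on infinite mean-field trajectories gives $\VM(\M^\epsilon)\le\VM(\M)$. Monotonicity follows from $(\M^\epsilon)^{\epsilon'}=\M^{\epsilon+\epsilon'}$. \qed

\subsection{Proof of Lemma \ref{lem:exchange}}

Every zero-sum $v$ satisfies $|vw|\le\frac12|v|_1\spn(w)$. Double differences sum to zero and are $4L$-Lipschitz in $z$. This gives the first claim.

The convex hull of the double differences has support function at least $\kappa_k(z)\spn(w)$. It therefore contains every zero-sum $v$ with $|v|_1\le2\kappa_k(z)$. Each point of the hull equals $hP_k(z)$ for some $h$ with $\Phi(h)=0$ and $|h|_1\le4$. Rescaling gives the second claim. \qed

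\subsection{Proof of Lemma \ref{lem:track}}

Let $z_t,\pi_{k,t},m_{k,t},q_{k,t}$ describe the given plan, and mark the new plan with tildes.

\emph{The policy.} At time $t$, the distributions $\tilde m_{k,t}$ are known from $\tilde z_0,\dots,\tilde z_{t-1}$. Form the predicted field
\[
\hat z_t=\sum_k\theta_k\Phi(\tilde m_{k,t}\otimes\pi_{k,t})\in\Z .
\]
Call class $k$ \emph{active} if $t\ge1$ and $\kappa_k(z_t)\ge\kappa'$. For an active class, choose $h_{k,t}$ of least $\ell_1$-norm subject to
\begin{equation}\label{eq:steer}
\Phi(h_{k,t})=0,\qquad(\tilde m_{k,t}\otimes\pi_{k,t}+h_{k,t})\,P_k(\hat z_t)=m_{k,t+1}.
\end{equation}
Set $h_{k,t}=0$ if the class is not active, if \eqref{eq:steer} has no solution, or if $\tilde m_{k,t}\otimes\pi_{k,t}+h_{k,t}$ would have a negative entry. Use the rule for which $\tilde q_{k,t}=\tilde m_{k,t}\otimes\pi_{k,t}+h_{k,t}$.

Since $\Phi(h_{k,t})=0$, we have $\sum_k\theta_k\Phi(\tilde q_{k,t})=\hat z_t$. The hypothesis on the new defect thus reads $|\tilde z_t-\hat z_t|_1\le\Delta$.

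\emph{The induction.} Let $g_{k,t}=|\tilde m_{k,t}-m_{k,t}|_1$. We show that
\begin{equation}\label{eq:ind}
\max_kg_{k,t}\le8L^2\Delta/\sigma,\qquad\sum_k\theta_kg_{k,t}\le3L\Delta .
\end{equation}
Whenever \eqref{eq:ind} holds, $|\hat z_t-z_t|_1\le\Delta+6L\Delta$. So both $\hat z_t$ and $\tilde z_t$ are within $8L\Delta$ of $z_t$.

At $t=0$ we have $g_{k,0}=0$ and $|\tilde z_0-z_0|_1\le2\Delta$. Hence $g_{k,1}\le2L\Delta$, and \eqref{eq:ind} holds at times $0$ and $1$. Assume that it holds at some $t\ge1$.

If class $k$ is not active, then \eqref{eq:doeblin} gives $g_{k,t+1}\le(1-\sigma)g_{k,t}+8L^2\Delta\le8L^2\Delta/\sigma$.

If class $k$ is active, then $\kappa_k(\hat z_t)\ge\kappa'-16L^2\Delta\ge\kappa'/2$, because $\Gamma\Delta\le1$. The zero-sum vector $m_{k,t+1}-(\tilde m_{k,t}\otimes\pi_{k,t})P_k(\hat z_t)$ has norm at most $8L^2\Delta+g_{k,t}\le16L^2\Delta/\sigma$. By Lemma \ref{lem:exchange}, \eqref{eq:steer} has a solution with
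\[
|h_{k,t}|_1\le\frac{64L^2\Delta}{\sigma\kappa'}=\frac{\sigma}{|\X|}\cdot\frac{\Gamma\Delta}{2|\U|}.
\]
Since $t\ge1$, every entry of $\tilde m_{k,t}$ is at least $\sigma/|\X|$. So every entry of $\tilde m_{k,t}\otimes\pi_{k,t}$ is at least $|h_{k,t}|_1$, and the correction is used. Consequently
\[
g_{k,t+1}=\big|\tilde q_{k,t}\big(P_k(\tilde z_t)-P_k(\hat z_t)\big)\big|_1\le L\Delta .
\]

The inactive classes have total share at most $\sigma/(4L)$. Hence $\sum_k\theta_kg_{k,t+1}\le L\Delta+2L\Delta$, which completes the induction.

\emph{The value.} For all $k$ and $t<T$,
\[
\big|\tilde q_{k,t}r_k(\tilde z_t)-q_{k,t}r_k(z_t)\big|\le g_{k,t}+|h_{k,t}|_1+8L^2\Delta\le\frac{80L^2\Delta}{\sigma\kappa'}\le\frac{\Gamma\Delta}{6}.
\]
Averaging over classes and times proves the lemma. \qed

\section{Proofs of the Approximation Lemmas}\label{app:approx}

The test functions below depend on future fields, so they are not adapted. We handle this by a bound that holds for all possible futures at once.

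Fix a time $t$. Suppose that $Y_1,\dots,Y_N$ are independent given $\F_{t-1}$, and put $\xi_i=\one_{Y_i}-\E[\one_{Y_i}\mid\F_{t-1}]$. For each $j\ge0$, let a list of at most $B^{j+1}$ tuples of functions $(f_1,\dots,f_N)$ be determined by $\F_{t-1}$. By Hoeffding's inequality, a given tuple in list $j$ violates
\begin{equation}\label{eq:unif}
\Big|\frac1N\sum_i\xi_if_i\Big|\le\omega\sqrt{j+1}\,\max_i\spn(f_i)
\end{equation}
with conditional probability at most $2B^{-2(j+1)}$. Hence \eqref{eq:unif} holds for all tuples in all lists, except with probability $2/(B-1)\le1/(NT)$. We also use the Cauchy--Schwarz bound
\begin{equation}\label{eq:sum}
\sum_{j\ge0}(1-\sigma)^j\sqrt{j+1}\le\sigma^{-3/2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:shadow}}

\emph{Duality.} Fix a run, and write $z_t=z_t^N$ and $o=(z_t,R_t)_{t<T}$. Let $\mathcal{C}$ be the set of sequences $\big(\sum_k\theta_kq_{k,t}\phi_k(z_t)\big)_{t<T}$ over all plans with these fields. With the fields frozen, the constraints on the $q_{k,t}$ are linear, so $\mathcal{C}$ is a convex polytope. The distance from $o$ to $\mathcal{C}$ in the norm $\max_t|\cdot|_1$ equals
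\[
\max\Big\{\lambda\cdot o-\max_{c\in\mathcal{C}}\lambda\cdot c\ :\ \sum_{t<T}|\lambda_t|_\infty\le1\Big\}.
\]
Round the entries of $\lambda$ toward zero to multiples of $1/(NT)$. This changes the objective by at most $5/N\le\omega$. It therefore suffices to bound the objective by $5\omega\sigma^{-3/2}$ for all rounded $\lambda$. Each pair $(z_t,\lambda_t)$ now takes at most $(N+1)^d(2NT+1)^{d+1}\le B$ values.

\emph{Single-agent problems.} For $t\le s<T$, define $V^s_{k,s+1}=0$ and
\[
V^s_{k,t}(x)=\max_u\Big\{\lambda_t\cdot\phi_k(z_t)(x,u)+P_k(x,u,z_t)V^s_{k,t+1}\Big\}.
\]
Dynamic programming gives $\max_{c\in\mathcal{C}}\lambda\cdot c=\frac1N\sum_iV^{T-1}_{i,0}(x_{i,0})$. Along the run,
\[
\lambda_t\cdot\phi_i(z_t)(x_{i,t},u_{i,t})\le V^{T-1}_{i,t}(x_{i,t})-P_i(x_{i,t},u_{i,t},z_t)V^{T-1}_{i,t+1}.
\]
Put $\xi_{i,t}=\one_{x_{i,t}}-P_i(x_{i,t-1},u_{i,t-1},z_{t-1})$. Summing over $t$ and averaging over $i$ yields the pathwise inequality
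\[
\lambda\cdot o-\max_{c\in\mathcal{C}}\lambda\cdot c\le\sum_{t=1}^{T-1}\frac1N\sum_i\xi_{i,t}V^{T-1}_{i,t}
=\sum_{t=1}^{T-1}\sum_{s=t}^{T-1}\frac1N\sum_i\xi_{i,t}\big(V^s_{i,t}-V^{s-1}_{i,t}\big).
\]

\emph{Concentration.} We have $\spn(V^s_{k,s})\le5|\lambda_s|_\infty$. By \eqref{eq:doeblin}, each Bellman step contracts the span of a difference by the factor $1-\sigma$. Hence
\[
\spn\big(V^s_{k,t}-V^{s-1}_{k,t}\big)\le5(1-\sigma)^{s-t}|\lambda_s|_\infty .
\]
The tuple $(V^s_{i,t}-V^{s-1}_{i,t})_i$ is determined by $(z_\tau,\lambda_\tau)_{t\le\tau\le s}$. It thus belongs to a fixed list of at most $B^{s-t+1}$ tuples.

Apply \eqref{eq:unif} at each time $t$, with $Y_i=x_{i,t}$ and $j=s-t$. With probability at least $1-1/N$, and simultaneously for all rounded $\lambda$, the double sum is at most
\[
5\omega\sum_s|\lambda_s|_\infty\sum_{j\ge0}(1-\sigma)^j\sqrt{j+1}.
\]
By \eqref{eq:sum}, this is at most $5\omega\sigma^{-3/2}$. \qed

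\subsection{Proof of Lemma \ref{lem:broadcast}}

Under a broadcast policy, the pairs $Y_{i,t}=(x_{i,t},u_{i,t})$ are independent given $\F_{t-1}$. Put $\xi_{i,t}=\one_{Y_{i,t}}-\E[\one_{Y_{i,t}}\mid\F_{t-1}]$ and
\[
M_{k,t}\big((x,u),(x',u')\big)=P_k(x,u,z_t^N)(x')\,\pi_{k,t+1}(x')(u').
\]
Then $\one_{Y_{i,t+1}}=\one_{Y_{i,t}}M_{i,t}+\xi_{i,t+1}$ and $q_{k,t+1}=q_{k,t}M_{k,t}$. Moreover, $q_{k,0}$ is the class average of $\E\one_{Y_{i,0}}$. For a sign vector $\lambda\in\{\pm1\}^{d+1}$, let $f_k=\lambda\cdot\phi_k(z_t^N)$. Unrolling the recursions gives
\[
\lambda\cdot\Big((z_t^N,R_t)-\sum_k\theta_kq_{k,t}\phi_k(z_t^N)\Big)=\sum_{s=0}^t\frac1N\sum_i\xi_{i,s}\,M_{i,s}\cdots M_{i,t-1}f_i .
\]

By \eqref{eq:doeblin}, the function $M_{i,s}\cdots M_{i,t-1}f_i$ has span at most $5(1-\sigma)^{t-s}$. Given $\F_{s-1}$, the tuple of these functions is determined by $\lambda$ and $z_s^N,\dots,z_t^N$. There are at most $2^{d+1}(N+1)^{d(t-s+1)}\le B^{t-s+1}$ possibilities.

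Apply \eqref{eq:unif} at each time $s<T$, and then use \eqref{eq:sum}. With probability at least $1-1/N$, the right side is at most $5\omega\sigma^{-3/2}\le\Delta_0$ for all $t<T$ and all $\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}

Put $\Delta=\delta/\Gamma$. Lemma \ref{lem:damp} turns the given plan into a plan for $\M_1$ with action probabilities at least $(1-e^{-\delta})/|\U|\ge\delta/(2|\U|)$. Let $\pi$ be the policy of Lemma \ref{lem:track} for this plan, extended arbitrarily to times $t\ge T$.

Run $\pi$ in $\M_2$, either with $N$ agents or in the mean-field system. The realized fields and rules generate a plan $q^{(1)}$ for $\M_1$ and a plan $q^{(2)}$ for $\M_2$. By \eqref{eq:doeblin},
\[
|q^{(1)}_{k,t+1}-q^{(2)}_{k,t+1}|_1\le(1-\sigma)\,|q^{(1)}_{k,t}-q^{(2)}_{k,t}|_1+\zeta ,
\]
so these distances never exceed $\zeta/\sigma$. The defects of the two plans therefore differ by at most $2\zeta/\sigma$, and so do their values.

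In the mean-field system, $q^{(2)}$ has defect zero and its value is the truncated return. In the $N$-agent system, $q^{(2)}$ shadows the run with probability at least $1-1/N$, by Lemma \ref{lem:broadcast}. In either case $q^{(1)}$ has defect at most $\Delta_0+2\zeta/\sigma\le\Delta$.

By Lemma \ref{lem:track}, the value of $q^{(1)}$ is at least $v-\delta/6$. The truncated return is then at least $v-\delta/6-\Delta$. Rewards are nonnegative, so the exceptional event costs at most $1/N$. Since $\Delta+1/N\le\delta/3$, both claims follow. \qed

\end{document}
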